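# A Converse to the Duality Theorem for Separably-infinite Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider dual pairs of linear programs with arbitrarily many variables and constraints, in which all solutions have finite support. We ask when the positions and signs allowed to the coefficients exclude a duality gap. For strictly feasible pairs, a zero pattern does so if and only if each of its connected components is separably-infinite. A sign pattern does so if and only if it omits two configurations, and each such pair then reduces to a separably-infinite subprogram. The patterns are also determined under three other hypotheses, including feasibility of both programs alone. Finally, we characterize the bounded matrices for which uniform strict feasibility of both programs excludes a gap under every change of signs of rows and columns.

**Key Words:** Separably-infinite Programming, Generalized Finite Sequence Space, Duality Gap, Sign Pattern, Infinite Graph, Double Limit Condition.

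## 1. Introduction

Charnes, Gribik and Kortanek [3] introduced separably-infinite programs and proved a duality theorem for them under boundedness and closedness assumptions. They applied the class to saddle value problems in [4]. Both programs of their dual pair are posed in generalized finite sequence spaces [2], and the class is determined by the position of its zeros: finitely many rows and columns contain all non-zero entries of the matrix. Which other arrangements of zeros, or of signs, allow a duality theorem in these spaces?

We show that, for strictly feasible pairs, every such arrangement leads back to a separably-infinite program (Theorem 1). We then find how the answer changes when strict feasibility is weakened or strengthened (Theorems 2, 3 and 5). In each case it is given by at most three excluded configurations. For bounded coefficients and uniformly strict feasibility, we also obtain a criterion for individual matrices (Theorem 4). All results concern equality of values, not attainment.

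Earlier exact conditions for duality with finitely supported multipliers, such as [1], [7], [8], are conditions on the numerical data. Romeijn, Smith and Bean [14] treat staircase matrices, but allow infinite supports and impose a transversality condition. The closest results by excluded configurations concern win-lose games [11], [12]. There the obstruction to the minimax equality holding in all subgames is the game of naming the larger number. This is an instance of the double limit condition of Grothendieck [10]; see also [15]. We show that linear programs need only a strictly weaker, local form of that condition. We know of no earlier classification of the patterns of infinite linear programs.

## 2. Programs with a Prescribed Pattern

Let $I$ and $J$ be disjoint sets of any cardinality. Let $A=(a_{ij})$ be a real $I\times J$ matrix, $b\in R^I$ and $c\in R^J$. The space of finitely supported real functions on $J$ is written $R^{(J)}$.

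**Program P:** Find $V_P=\inf c^Tx$ over $x\in R^{(J)}$ with $Ax\ge b$ and $x\ge0$. //

**Program D:** Find $V_D=\sup b^Ty$ over $y\in R^{(I)}$ with $A^Ty\le c$ and $y\ge0$. //

All sums are finite, so $V_D\le V_P$. The pair has a *gap* if $V_D<V_P$.

A *cover* is a set of rows and columns containing all non-zero entries. The pair is *separably-infinite* if it has a finite cover. This is the class of [3], up to slack variables and the splitting of equations and free variables.

A *pattern* is a directed bipartite graph $G$ with sides $I$ and $J$. The pair is *on* $G$ if
$$a_{ij}>0 \text{ only when } i\to j,\qquad a_{ij}<0\text{ only when } j\to i .$$
Any entry may be zero, and both arcs may be present. If every arc is accompanied by its reverse, no signs are prescribed and $G$ is a *zero pattern*. Two vertices are *neighbors* if an arc joins them in either direction. A cover of a graph is a set of vertices meeting every arc.

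Replacing $(A,b,c)$ by $(-A^T,-c,-b)$ exchanges the programs and preserves all arcs. We refer to this as *symmetry*.

We consider four assumptions in turn.

**(A1)** Programs P and D have feasible points $x^0$ and $y^0$. Their slacks are denoted $s=Ax^0-b$ and $t=c-A^Ty^0$.

**(A2)** (A1) holds with all $s_i>0$ and all $t_j>0$.

**(A3)** (A2) holds, each $x\in R^{(J)}$ violates only finitely many of the inequalities $Ax\ge b$, and each $y\in R^{(I)}$ violates only finitely many of $A^Ty\le c$.

**(A4)** The entries of $A$ are bounded, and (A1) holds with all $s_i,t_j\ge\delta$ for some $\delta>0$.

For $W\subseteq I\cup J$, the *subprogram* $W$ is the pair obtained by keeping the rows and columns in $W$. Its values are $V_P(W)$ and $V_D(W)$, and its solutions are extended by zero. Deleting rows cannot raise either value, and deleting columns cannot lower either value.

Let $F_0$ be the union of the supports of $x^0$ and $y^0$, and call $W$ *admissible* if $F_0\subseteq W$. An admissible subprogram retains $x^0$, $y^0$ and their slacks. If it is finite, its two values are attained and equal, and we write $V(W)$.

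Put $\Gamma=c^Tx^0-b^Ty^0$. If $x\ge0$ and $y\ge0$ satisfy the constraints indexed by $F_0$, then
$$t^Tx\le c^Tx-b^Ty^0,\qquad s^Ty\le c^Tx^0-b^Ty. \tag{1}$$
In particular, optimal solutions of finite admissible subprograms satisfy
$$t^Tx\le\Gamma,\qquad s^Ty\le \Gamma. \tag{2}$$

In the following configurations all named vertices are distinct. A *ray* is a directed path $v_1\to v_2\to\cdots$. A *fork* is a ray with one further arc $v_1\to v_0$. The other three consist of a vertex $h$ with neighbors $v_1,v_2,\dots$, together with the arcs

- $v_k\to w$ for all $k$ (a *double star*);
- $v_k\to w_k$ for all $k$ (a *spider*);
- $v_k\to w_l$ for all $k\le l$ (a *ladder*).

Containment always means containment as a subgraph, not necessarily induced.

**Lemma 1:** If $G$ contains a double star, a spider, a fork or a ladder, then some pair on $G$ has a gap and satisfies (A1), (A2), (A3) or (A4), respectively.

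**Proof:** Set all entries not mentioned below equal to zero. Give unused rows $b_i=-1$ and unused columns $c_j=1$. They affect neither the values nor the assumptions.

For a fork we may suppose by symmetry that $v_1$ is a column. Consider
$$\inf\Big(-x_1+\sum_{k\ge2}2^{-k}x_k\Big),\qquad -x_1\ge-4,\qquad x_{k+1}-x_k\ge-2^{-k}\quad(k\ge1).$$
Finite support forces $x_1\le1$, so $V_P\ge-1$. The constant sequence $4$ satisfies every row and has cost $-2$. Since each row is finite, weak duality applies to it and gives $V_D\le-2$. Assumption (A3) holds with $x^0=0$ and with $y^0$ equal to $2$ on the first constraint and zero elsewhere.

In the other cases let $h$ be the column of a variable $x_0$. Define the costs of the remaining variables, and linear forms $z_k$, as follows.

| | $z_k(x)$ | costs |
|---|---|---|
| double star | $x_1/k$ | $c_1=0$ |
| spider | $x_k$ | $c_l=2^{-l}$ |
| ladder | $\sum_{l\ge k}x_l$ | $c_l=1$ |

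In each case $z_k(x)\to0$ for every finitely supported $x$. If $v_k\to h$ infinitely often, pass to a subsequence and take
$$\inf\Big(2x_0+\sum_{l\ge1} c_lx_l\Big),\qquad x_0+z_k(x)\ge1\quad(k\ge1).$$
Then $V_P=2$. The dual constraints for $l\ge1$ force $Y=\sum_{k\ge1}y_k\le1$, so $V_D\le1$. The required assumption holds with $x^0=2e_0$ and $y^0=0$.

Otherwise we may suppose that $h\to v_k$ for all $k$. Reserve one of these rows as row $0$ and take
$$\inf\Big(-2x_0+\sum_{l\ge1} c_lx_l\Big),\qquad -x_0\ge-2,\qquad -x_0+z_k(x)\ge-1\quad(k\ge1). \tag{3}$$
Now $V_P=-2$. Dual feasibility gives $y_0+Y\ge2$ and $Y\le1$, so the dual objective $-2y_0-Y$ is at most $-3$. The required assumption holds with $x^0=0$ and $y^0=3e_0$. //

The double star example is a semi-infinite gap of the classical kind [9].

## 3. Duality for a Prescribed Pattern

A pair *reduces* to an admissible subprogram $W$ if every feasible point of either program on $W$ can be replaced by a feasible point of the full program with no worse objective value. In that case
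$$V_D(W)\le V_D\le V_P\le V_P(W). \tag{4}$$

We first split a pattern without forks into two parts. Let $Z$ be the set of vertices at which a ray begins, and let $v_1\to v_2\to\cdots$ be a ray. An arc from $v_1$ to a vertex off the ray would give a fork. So would an arc $v_1\to v_k$ with $k>2$, with $v_2$ as the extra vertex. Hence exactly one arc leaves each vertex of $Z$, this arc ends in $Z$, and $Z$ contains no directed cycle.

A vertex with an arc into $Z$ also lies in $Z$, so no arc joins $Z$ to its complement. Every pair on $G$ is therefore the direct sum of a pair on $Z$ and a pair on a pattern without rays. The values of the summands add, and we treat them separately.

The first reduction uses the order properties of rows with one positive entry, as in [5].

**Lemma 2:** Suppose that $G$ has no directed cycle and that at most one arc leaves each vertex. Then every pair on $G$ satisfying (A1) reduces to a separably-infinite subprogram.

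**Proof:** Let $W$ consist of $F_0$ and all vertices with an arc into $F_0$. Then $F_0$ covers the subprogram $W$.

Row $i$ has at most one positive entry, in a column $p=p(i)$. Each column has at most one negative entry, so the sets $N_i=\{j:a_{ij}<0\}$ are disjoint.

Let $x$ be feasible on $W$ and put $u=(x-x^0)^+$. We construct $d$ with $0\le d\le u$. If $j$ belongs to no $N_i$ with $y_i^0>0$, set $d_j=u_j$. If $y^0_i>0$, choose $d$ on $N_i$ so that
$$\sum_{j\in N_i}|a_{ij}|d_j=\min\Big\{a_{ip}d_p,\ \sum_{j\in N_i}|a_{ij}|u_j\Big\},$$
where $a_{ip}d_p$ means $0$ if there is no positive entry. These rows are finite in number and there is no directed cycle. Thus they can be ordered so that $d_p$ is known when it is needed.

We have $(Ad)_i\ge0$ whenever $y_i^0>0$. Hence $c^Td=t^Td+(y^0)^TAd\ge0$, and $x'=x-d\ge0$ costs no more than $x$.

It remains to check each row $i$. If $y_i^0>0$ and $(Ad)_i=0$, the row holds at $x'$ because $i\in W$. Otherwise $d=u$ on $N_i$, so $x'_j=\min(x_j,x_j^0)$ on $N_i$. There are two cases.

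*Case 1:* The row has no positive entry, or $x_p\ge x_p^0$. In the latter event $x_p'\ge x_p^0$. Thus $(Ax')_i\ge(Ax^0)_i\ge b_i$.

*Case 2:* $x_p<x^0_p$. Then $p\in F_0$, $i\in W$ and $x'_p=x_p$. Thus $(Ax')_i\ge(Ax)_i\ge b_i$.

Program D is handled by symmetry. //

Let $R(v)$ be the set of vertices reached by directed paths, possibly of length zero, from $v$ or from a neighbor of $v$. The first part of the next proof is a variant of the star-comb argument ([6], Section 8.2).

**Lemma 3:** Suppose that $G$ has no ray and no spider. Then the graph induced on each $R(v)$ has a finite cover, and every pair on $G$ satisfying (A1) reduces to a separably-infinite subprogram.

**Proof:** If $R(v)$ has no finite cover, it contains infinitely many disjoint arcs $p_k\to q_k$. Breadth-first search gives a spanning tree of $R(v)$, rooted at $v$, in which every edge not at the root is an arc from parent to child. Let $T$ be the union of the tree paths from $v$ to the $p_k$.

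The tree $T$ is infinite and $G$ has no ray. By König's infinity lemma, some $h$ has infinitely many children in $T$. If infinitely many of these have children in $T$, we obtain a spider. Otherwise infinitely many are leaves, and so are among the $p_k$. Their arcs $p_k\to q_k$, with at most one omitted because $q_k=h$, again give a spider. This proves the first statement.

Let $W=\bigcup_{v\in F_0}R(v)$. An arc starting in $R(v)$ ends there, so $W$ has a finite cover. A row $i\notin W$ has no neighbor in $F_0$, whence $b_i\le(Ax^0)_i=0$. Also $a_{ij}\ge0$ for $j\in W$, since no arc leaves $W$. Thus every $x$ feasible on $W$ is feasible for Program P. The same holds for Program D by symmetry. //

We need a version of the duality theorem of [3] which allows some unbounded variables and assumes no closed moment cone.

**Lemma 4:** Let a separably-infinite pair satisfy (A1). Suppose there is a finite admissible set $F_1$ such that each variable of either program is of one of the following types.

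(a) It is bounded, uniformly over the optimal solutions of all finite subprograms containing $F_1$.

(b) All but finitely many of the constraints in which it appears are lower bounds on that variable alone.

Then $V_P=V_D$. In particular, a separably-infinite pair satisfying (A2) has no gap.

**Proof:** Take a finite cover. Adjoin $F_1$ and the exceptional constraints of those variables in the cover which are of type (b). Call the result $I_0\cup J_0$, with matrix $A_0$.

Let $J_1\subseteq J_0$ and $I_1\subseteq I_0$ index the variables of type (b). A variable outside the original cover appears only in constraints of that cover. Therefore each row outside $I_0$ either involves only $J_0\setminus J_1$ or is a lower bound on one variable of $J_1$. The symmetric statement holds for columns.

Let $K\subseteq R_+^{J_0}$ be the solution set of the rows outside $I_0$. Let $L\subseteq R_+^{I_0}$ be that of the dual constraints outside $J_0$. With $U=R_+^{J_1}$ and $U'=R_+^{I_1}$, we have $K+U=K$ and $L+U'=L$. For $p\in R^{J_0}$ and $q\in R^{I_0}$ define
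$$\varphi(p,q)=c^Tp+b^Tq-q^TA_0p,\qquad f(p,q)=\inf_{\xi\in U}\sup_{\zeta\in U'}\varphi(p+\xi,q+\zeta).$$
Then $f(p,q)$ is the value of a finite linear program. That program and its dual are feasible when $p$ and $q$ lie in the polyhedra
$$\mathcal P=\{p:\text{ some }\xi\in U\text{ has }(A_0(p+\xi))_i\ge b_i\text{ for all }i\in I_1\},$$
$$\mathcal Q=\{q:\text{ some }\zeta\in U'\text{ has }(A_0^T(q+\zeta))_j\le c_j\text{ for all }j\in J_1\}.$$
By finite duality, $f$ is finite on $\mathcal P\times\mathcal Q$, polyhedral convex in $p$ and polyhedral concave in $q$. It is therefore continuous there in each argument ([13], Sections 10 and 19).

For each finite $F\supseteq I_0\cup J_0$ choose optimal solutions $x,y$, and let $\bar x,\bar y$ be their restrictions to $J_0,I_0$. Obtain $p^F$ from $\bar x$ by replacing $x_j$ with $\min(x_j,x_j^0)$ for $j\in J_1$. Define $q^F$ symmetrically.

The points $p^F$ are bounded and satisfy the rows in $F\setminus I_0$, and $\bar x\in p^F+U$. They lie in $\mathcal P$, since $a_{ij}\le0$ for $i\in I_1$ and $j\notin J_0$. Hence every cluster point of $p^F$ along a family of sets $F$ exhausting the rows lies in $K\cap\mathcal P$.

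For $p\in K$, the dual constraints in $J_0$ give
$$\varphi(p,\bar y)\ge b^T\bar y+\sum_{i\notin I_0}y_i(Ap)_i\ge V(F).$$
This inequality and its symmetric counterpart yield
$$f(p^F,q)\le V(F)\le f(p,q^F)\qquad(p\in K\cap\mathcal P,\ q\in L\cap\mathcal Q). \tag{5}$$

Fix $\epsilon>0$. We claim that every $F$ is contained in a finite $F'$ with $V(F')>V_P-\epsilon$. Suppose not, and let $F'$ range over the sets obtained by adding finitely many rows to $F$.

Consider the points $x\ge0$ supported in $F$ which satisfy the rows in $I_0$ and $c^Tx\le V_P-\epsilon$. The points $p$ with $x|_{J_0}\in p+U$ for such an $x$ form a polyhedron. It contains every $p^{F'}$, and hence a cluster point in $K$. The corresponding $x$ is feasible for Program P, which is a contradiction.

Thus the sets with $V(F)>V_P-\epsilon$ are cofinal. Let $q^*\in L\cap\mathcal Q$ be a cluster point of $q^F$ along them. By symmetry, choose $p^*\in K\cap\mathcal P$ along the sets with $V(F)<V_D+\epsilon$. From (5) and continuity,
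$$V_P-\epsilon\le f(p^*,q^*)\le V_D+\epsilon .$$
Hence $V_P=V_D$. Under (A2), every variable is of type (a) by (2). //

**Theorem 1:** For any pattern $G$, the following are equivalent.

(i) No pair on $G$ satisfying (A2) has a gap.

(ii) $G$ contains no fork and no spider.

(iii) Every pair on $G$ satisfying (A1), with any choice of $x^0$ and $y^0$, reduces to a separably-infinite subprogram.

**Proof:** Lemma 1 shows that (i) implies (ii). Given (ii), apply Lemma 2 to $Z$ and Lemma 3 to its complement, and take the union of the two subprograms. This gives (iii). Finally, (iii) implies (i) by (4) and Lemma 4. //

**Theorem 2:** Every pair on $G$ satisfying (A1) has $V_P=V_D$ if and only if $G$ contains no fork, no spider and no double star.

**Proof:** Necessity is Lemma 1. For sufficiency, Theorem 1 and (4) allow us to suppose that the pair has a finite cover.

Suppose infinitely many rows have a positive entry and a second non-zero entry. Outside the cover, infinitely many of them have these entries in the same two columns, which gives a double star. Thus all but finitely many rows either are lower bounds on a single variable or have no positive entry.

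A variable appearing in a row with no positive entry is bounded by that row. Put one such row into $F_1$ for each variable of the cover to which this applies. These variables are of type (a), and all other primal variables are of type (b). Treat the dual variables symmetrically and apply Lemma 4. //

**Theorem 3:** Every pair on $G$ satisfying (A3) has $V_P=V_D$ if and only if $G$ contains no fork.

**Proof:** Necessity is Lemma 1. For sufficiency, the summand on $Z$ has no gap by Lemmas 2 and 4. We may therefore suppose that $G$ has no ray.

Put $C=1+\Gamma+t^Tx^0+s^Ty^0$. Call an entry, and the arc given by its sign, *heavy* if $C|a_{ij}|>s_it_j$. Applying (A3) to $x^0\pm(C/t_j)e_j$ shows that each column has finitely many heavy entries. The same holds for rows.

Start with $F_0$ and the vertices joined to it by heavy entries, and let $W$ be the closure of this set under following heavy arcs. By König's lemma, $W$ is finite.

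Let $x$ be optimal on $W$ and put $u=x-x^0$. By (2), $\sum_j t_j|u_j|\le C$. If $i\notin W$, $j\in W$ and $a_{ij}$ is heavy, then $j\notin F_0$ and $a_{ij}>0$, so $a_{ij}u_j\ge0$. Therefore
$$(Ax-b)_i=s_i+(Au)_i\ge s_i-\frac{s_i}{C}\sum_jt_j|u_j|\ge0\qquad(i\notin W).$$
Thus $x$ is feasible for Program P. By symmetry the pair reduces to $W$, and (4) applies. //

**Corollary:** Let $G$ be a zero pattern. It excludes gaps

(i) under (A1), if and only if each connected component has only finitely many vertices with more than one neighbor;

(ii) under (A2), if and only if each connected component has a finite cover;

(iii) under (A3), if and only if it has no infinite path.

**Proof:** In a zero pattern, every infinite path contains a fork, and $R(v)$ is the component of $v$. A fork or spider has infinitely many disjoint arcs in one component. Thus (ii) and (iii) follow from Lemma 3 and Theorems 1 and 3.

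A component with a finite cover contains a double star exactly when infinitely many of its vertices have two or more neighbors. Also, such vertices cover any component other than a single edge. Hence (i) follows from Theorem 2. //

**Remark 1:** Part (ii) remains true if (A2) is replaced by an assumption in the manner of [3]: both programs are feasible, and each variable appearing in infinitely many constraints is bounded by finitely many constraints of its program. For sufficiency, Lemma 3 reduces the pair to finitely many components, and Lemma 4 applies. For necessity, use the fork example and the spider example (3).

**Remark 2:** The abstract of [3] describes the class by requiring that only finitely many rows and columns have infinitely many non-zero entries. This is weaker than having a finite cover, and it does not give duality under (A2). In the fork example no row or column has more than two non-zero entries.

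## 4. A Double Limit Criterion for Bounded Matrices

Under (A4) the question can be answered for individual matrices. We scale the data so that $|a_{ij}|\le1$.

A *crossing* of $A$ consists of sequences of rows $i_k$ and columns $j_l$ with two properties. First, the iterated limits
$$\alpha=\lim_k\lim_l a_{i_kj_l},\qquad \beta=\lim_l\lim_k a_{i_kj_l}$$
exist and differ. Second, some column $j_0$ and some row $i_0$ satisfy
$$\inf_k|a_{i_kj_0}|>0,\qquad \inf_l|a_{i_0j_l}|>0. \tag{6}$$
Passing to subsequences preserves $\alpha$ and $\beta$. Since they differ, neither sequence has a constant subsequence. We may therefore take all indices, including $i_0$ and $j_0$, to be distinct.

Call a set of columns *anchored* if there are finitely many rows and an $\epsilon>0$ such that all but finitely many of the columns have an entry of modulus at least $\epsilon$ in one of those rows. Finite unions of anchored sets are anchored. So is $\{j:|(A^Ty)_j|\ge\theta\}$ for $y\in R^{(I)}$ and $\theta>0$. Anchored sets of rows are defined symmetrically.

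**Lemma 5:** Assume (A4) and let $\epsilon>0$. There is an anchored set $J'\supseteq J\cap F_0$ with $V_D(I\cup J')\le V_D+\epsilon$.

**Proof:** Suppose not. Let $J_1=(J\cap F_0)\cup\{j:|(A^Ty^0)_j|\ge\delta/2\}$, so that $c_j\ge\delta/2$ outside $J_1$. Given an anchored $J_k\supseteq J_1$, choose $y^k$ feasible on $I\cup J_k$ with $b^Ty^k\ge V_D+\epsilon$. By (1), $\|y^k\|_1\le\Gamma/\delta$.

Form $J_{k+1}$ by adding to $J_k$ the columns whose constraints $y^k$ violates. These have $(A^Ty^k)_j>\delta/2$, so $J_{k+1}$ is anchored.

Each constraint is violated by at most one $y^k$, and by at most $\Gamma/\delta$. The mean $\bar y$ of $y^1,\dots,y^N$ thus violates each constraint by at most $\Gamma/(\delta N)$. Put $\tau=\Gamma/(\delta^2N)$. For large $N$, the point $(1-\tau)\bar y+\tau y^0$ is feasible for Program D and has value greater than $V_D$. This is a contradiction. //

The next lemma is a one-sided form of the classical fact that the double limit condition passes to convex hulls [10], [15]. We include a proof.

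**Lemma 6:** Let $\mu_k$ be non-negative, finitely supported measures of bounded mass on a set $E$. Let $f_l$ be uniformly bounded functions on $E$. Suppose that
$$\lim_k\lim_l\int f_l\,d\mu_k>\lim_l\lim_k\int f_l\,d\mu_k,$$
all limits existing. Then, for some points $e_k\in E$ and a subsequence of the $f_l$,
$$\lim_k\lim_l f_l(e_k)>\lim_l\lim_k f_l(e_k).$$

**Proof:** We may suppose that $E$ is countable and that $f_l\to f_\infty$ pointwise. Let $X$ be the closure of the image of $e\mapsto(f_\infty(e),f_1(e),f_2(e),\dots)$ in a countable product of compact intervals. It is compact and metrizable, and the coordinates extend $f_\infty$ and the $f_l$ continuously to $X$.

A subsequence of the images of the $\mu_k$ converges weakly to a measure $\mu$ on $X$. The hypothesis says that $\int f_\infty\,d\mu>\lim_l\int f_l\,d\mu$. By Fatou's lemma, $f_\infty(z)>\liminf_l f_l(z)$ at some $z\in X$. Choose points $e_k$ whose images tend to $z$, and a subsequence realizing the lower limit. //

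**Theorem 4:** Let $A$ be a bounded matrix.

(i) If a pair with matrix $A$ satisfies (A4) and has a gap, then $A$ has a crossing with $\alpha>\beta$.

(ii) $A$ has no crossing if and only if $V_P=V_D$ for every pair which satisfies (A4) and whose matrix is obtained from $A$ by multiplying rows and columns by $\pm1$.

**Proof:** (i) By Lemma 5 and symmetry, there are anchored sets $I',J'$ such that $W=I'\cup J'$ is admissible and
$$V_D(W)\le V_D(I\cup J')<V_P(I'\cup J)\le V_P(W).$$
Choose $V_D(W)<\beta_0<\alpha_0<V_P(W)$.

An admissible subprogram with finitely many rows of $I'$ and all columns of $J'$ has no gap, by Lemma 4. Its value is at most $V_D(W)$. Hence any finite set of rows of $I'$ is satisfied by some $x\ge0$ supported in $J'$ with $c^Tx<\beta_0$. Symmetrically, any finite set of dual constraints in $J'$ is satisfied by some $y\ge0$ supported in $I'$ with $b^Ty>\alpha_0$.

Choose such points $x^1,y^1,x^2,y^2,\dots$ alternately. Let each satisfy the constraints indexed by $F_0$ and by the supports of the earlier points of the other program. By (1), their $\ell^1$ norms are at most $\Gamma/\delta$. Moreover,
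$$(y^k)^TAx^l\ge b^Ty^k>\alpha_0\quad(k<l),\qquad (y^k)^TAx^l\le c^Tx^l<\beta_0\quad(l\le k).$$
Pass to subsequences for which the iterated limits exist.

Apply Lemma 6 to the measures $y^k$ and the functions $Ax^l$ on $I'$, obtaining rows $i_k$. Apply it again, with the indices exchanged, to the measures $x^l$ and the functions $j\mapsto-a_{i_kj}$ on $J'$. We obtain sequences in $I'$ and $J'$ with $\alpha>\beta$. They have no constant subsequences, and $I'$ and $J'$ are anchored. Hence further subsequences satisfy (6).

(ii) Along subsequences on which the signs are constant, a crossing of a matrix obtained by sign changes is a crossing of $A$. Thus one direction follows from (i).

Conversely, take a crossing of $A$. By symmetry we may suppose that $|\alpha|\ge|\beta|$. After passing to subsequences and changing signs of columns, we have $\alpha>\max(\beta,0)$ and $a_{i_kj_0}\ge\epsilon>0$ for all $k$. Choose $\max(\beta,0)<\beta'<\alpha'<\alpha$. Discard initial terms so that
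$$\lim_l a_{i_kj_l}\ge\alpha'\ \text{ for all }k\ge1,\qquad \lim_k a_{i_kj_l}\le\beta'\ \text{ for all }l\ge1.$$

Let $M=\max(1/\beta',\,1+2/\epsilon)$. Set $b_i=1$ on the rows $i_1,i_2,\dots$ and $b_i=-M$ elsewhere. Set $c_j=1$ on the columns $j_1,j_2,\dots$ and $c_j=M$ elsewhere. Then (A4) holds with $x^0=(2/\epsilon)e_{j_0}$, $y^0=0$ and $\delta=1$. For feasible $x$ and $y$,
$$1\le\limsup_k(Ax)_{i_k}\le\beta'c^Tx,\qquad 1\ge\liminf_l(A^Ty)_{j_l}\ge\alpha'b^Ty.$$
Hence $V_D\le1/\alpha'<1/\beta'\le V_P$. //

**Theorem 5:** Every pair on $G$ satisfying (A4) has $V_P=V_D$ if and only if $G$ contains no ladder.

**Proof:** Necessity is Lemma 1. A gap gives a crossing with $\alpha>\beta$, so $\alpha>0$ or $\beta<0$. By symmetry suppose that $\alpha>0$.

After finitely many rows are discarded, each row $i_k$ is positive in all but finitely many columns $j_l$. Thinning the columns gives $i_k\to j_l$ for all $k\le l$. By (6), $j_0$ is a neighbor of every $i_k$. This is a ladder. //

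**Remark 3:** Condition (6) distinguishes programs from games. The matrix with $a_{kl}=1$ for $k\le l$ and $a_{kl}=0$ otherwise is that of the larger number game, which has no value. Each of its columns has finite support, so it has no crossing and admits no gap under (A4). Adjoining one column of ones creates a gap, as in Lemma 1.

**Remark 4:** A ladder has infinitely many vertices of infinite degree. Thus duality holds under (A4) for the whole of the wider class described in Remark 2.

## 5. Conclusion

For strictly feasible pairs in generalized finite sequence spaces, the structure chosen in [3] is necessary as well as sufficient. A zero pattern excludes gaps only if it is a direct sum of separably-infinite patterns. A sign pattern does so only if its feasible pairs reduce to separably-infinite ones. With bounded coefficients and uniform slack, many more patterns are allowed, and the matrices themselves are characterized up to changes of sign. We have not determined the individual matrices which exclude gaps under (A1) or (A2).

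## REFERENCES

[1] A. Basu, K. Martin and C. T. Ryan, "Projection: A Unified Approach to Semi-infinite Linear Programs and Duality in Convex Programming," arXiv:1304.3030.

[2] A. Charnes, W. W. Cooper and K. O. Kortanek, "Duality, Haar Programs, and Finite Sequence Spaces," Proc. Nat. Acad. Sci. U.S.A. 48 (1962), 783-786.

[3] A. Charnes, P. R. Gribik and K. O. Kortanek, "Separably-infinite Programs," Research Report CCS 334, The University of Texas at Austin, 1979; Z. Oper. Res. 24 (1980), 33-45.

[4] A. Charnes, P. R. Gribik and K. O. Kortanek, "Polyextremal Principles and Separably-infinite Programs," Z. Oper. Res. 24 (1980), 211-234.

[5] R. W. Cottle and A. F. Veinott, Jr., "Polyhedral Sets Having a Least Element," Math. Programming 3 (1972), 238-249.

[6] R. Diestel, Graph Theory, 5th ed., Springer, Berlin, 2017.

[7] N. Dinh, M. A. Goberna, M. A. López and M. Volle, "Relaxed Lagrangian Duality in Convex Infinite Optimization: Reducibility and Strong Duality," arXiv:2106.01662.

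[8] R. J. Duffin, R. G. Jeroslow and L. A. Karlovitz, "Duality in Semi-infinite Linear Programming," in Semi-infinite Programming and Applications, Springer, Berlin, 1983, 50-62.

[9] R. J. Duffin and L. A. Karlovitz, "An Infinite Linear Program with a Duality Gap," Management Sci. 12 (1965), 122-134.

[10] A. Grothendieck, "Critères de compacité dans les espaces fonctionnels généraux," Amer. J. Math. 74 (1952), 168-186.

[11] S. Hanneke, R. Livni and S. Moran, "Online Learning with Simple Predictors and a Combinatorial Characterization of Minimax in 0/1 Games," Proc. Conference on Learning Theory, 2021.

[12] R. Holzman, "The Minimax Property in Infinite Two-person Win-lose Games," preprint, 2023.

[13] R. T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[14] H. E. Romeijn, R. L. Smith and J. C. Bean, "Duality in Infinite Dimensional Linear Programming," Math. Programming 53 (1992), 79-97.

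[15] N. J. Young, "On Pták's Double-limit Theorems," Proc. Edinburgh Math. Soc. 17 (1971), 193-200.
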